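# A Square-Root Law for In-Order Broadcast on Wireless Networks with Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source broadcasts a packet stream, without coding, over a static network of point-to-point links with arbitrary interference constraints. Arrivals are i.i.d. with finite variance. Sinha, Paschos, Li and Modiano proved that, if the network is acyclic, a policy based on packet deficits attains the broadcast capacity with in-order delivery. We extend this theorem to every directed network.

Suppose that the stream may be split into $K$ classes, each delivered in order, and let $s$ be the size of the largest strongly connected component. We construct node orders, from the network alone, with which the deficit policy achieves at least the fraction $\frac1{13}\min\{1,\sqrt K/s\}$ of capacity. It achieves full capacity when $K$ exceeds the number of links on directed cycles, which includes the acyclic theorem. The square-root bound is optimal in the worst case up to a constant: on some wired networks with unequal link capacities, no $K$-class policy exceeds the fraction $5\sqrt K/s$. Finally, if no component has more than $m$ links, periodic policies with $m+1$ classes support every rate below capacity, and $m-2\sqrt m$ classes can be necessary.

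## I. Introduction and Related Work

In a broadcast session, every packet generated at a source must reach every node. Since packets are copied, a controller generally has to know which nodes hold each packet. In-order delivery removes this burden, because one counter then describes everything a node has received.

Sinha, Paschos, Li and Modiano [1, Theorem 2] showed that in-order delivery costs no throughput on a directed acyclic graph (DAG). Their policy compares the counters of neighbouring nodes and activates links by a max-weight rule. They also showed that a cycle can make in-order delivery suboptimal. For general networks they proposed using $K$ classes of packets, each following its own randomly chosen DAG, at a cost of $K$ counters per node. The fraction of capacity that this obtains was studied only numerically.

We determine, up to an absolute constant, the fraction that $K$ classes can guarantee over all topologies, link capacities and interference constraints. We use the static, uncoded model of [1], with i.i.d. arrivals of finite variance. Let $s$ and $m$ be the largest numbers of nodes and of links in a strongly connected component. Our contributions are as follows.

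- We construct DAGs on which the $K$-class deficit policy achieves at least the fraction
$$\max\Big\{\frac1s,\ \frac K{K+m},\ \frac1{13}\min\Big(1,\frac{\sqrt K}{s}\Big)\Big\}$$
of capacity (Theorem 2). They are computed once and do not depend on the arrival rate. The case $m=0$, $K=1$ is the main theorem of [1].
- We prove that no $K$-class policy can guarantee more than $5\sqrt K/s$, even if it knows the future and changes its routes in every slot (Theorem 1). The example is a wired network with unequal capacities in which all cycles pass through one link.
- We show that periodic policies with $m+1$ classes support every rate below capacity, however many components there are (Theorem 3). The worst-case number of classes needed for full capacity, or for any fixed positive fraction of it, is therefore $\Theta(s^2)$.

Several policies attain capacity on cyclic networks by giving up in-order delivery. They include random useful forwarding on wired networks [5], a backpressure policy with a queue for each reachable node set [2], and Universal Max-Weight, which assigns a spanning tree to each packet [3]. The deficit policy has been extended to time-varying DAGs [4].

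The closest work on in-order classes is by Sinha, Paschos and Modiano [2]. They show that $O(n)$ classes suffice on wired $n$-node networks with unit capacities, and they propose a multiclass heuristic whose optimality they conjecture. Our results do not decide that conjecture.

For general capacities, Edmonds' theorem [6] gives an optimal packing of directed spanning trees, and Gabow and Manu [7] find one with at most one tree per link. Keeping the $K$ heaviest trees guarantees a fraction of order $K/n^2$ on dense networks. This is the best dependence on $K$ that we can extract from earlier work, and $K$ fixed trees cannot do better in general (Section III-A). Our bound is larger by a factor of order $n/\sqrt K$ for $K\le n^2$.

Section II gives the model, and Section III the upper bound. Section IV presents the policy and the main theorem. Section V constructs the DAGs, Section VI treats full capacity, and Section VII concludes. The longer proofs are in the Appendix.

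## II. The Wireless Network Model

The network is a simple directed graph $G=(V,E)$ on $n$ nodes, with positive integer capacities $c_e$ and a set $\mathcal S\subseteq\{0,1\}^E$ of feasible activations. Antiparallel links are allowed. The network is *wired* if $\mathcal S=\{0,1\}^E$. Links into the source $r$ are useless, and we assume there are none.

In each slot $t=0,1,\dots$ the controller chooses $\sigma(t)\in\mathcal S$. An active link $(u,v)$ may copy up to $c_{uv}$ packets to $v$, chosen from those that $u$ holds at the start of the slot. Packets are not coded. The network starts empty, and the arrivals $A(t)$ at $r$ are i.i.d. with mean $\lambda$ and finite variance.

A *component* is a strongly connected component of $G-r$. If $m_C$ is the number of links inside component $C$, we put
$$s=\max_C|C|,\qquad m=\max_C m_C,\qquad M=\sum_C m_C .$$
Thus $m\le s(s-1)$, and $M$ counts the links on directed cycles. A DAG has $s=1$ and $m=M=0$.

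For $x\in\mathbb R_+^E$ we write $x(U,v)=\sum_{u\in U}x_{uv}$, where missing links count as zero. For a nonempty $Y\subseteq V\setminus\{r\}$, the *cut* into $Y$ has value $x^{\rm in}(Y)=\sum_{v\in Y}x(V\setminus Y,v)$. An *arborescence* is a spanning tree directed away from $r$. We write $U+u$ for $U\cup\{u\}$ and $z_+$ for $\max\{z,0\}$.

## III. Broadcast Capacity with In-Order Classes

Let $R_v(t)$ be the number of distinct packets at $v$ at the start of slot $t$.

**Definition 1.** A policy *supports* the arrival rate $\lambda$ if $R_v(t)/t\to\lambda$ almost surely for every $v$. The *broadcast capacity* $\lambda^*$ is the supremum of the supportable rates.

It is known that
$$\lambda^*=\max_{\beta\in\operatorname{conv}\mathcal S}\ \min_{\emptyset\ne Y\subseteq V\setminus\{r\}}\ (c\beta)^{\rm in}(Y), \tag{1}$$
where $(c\beta)_e=c_e\beta_e$. The upper bound is [1, Theorem 1], and achievability follows from [3] and [6]. We assume $\lambda^*>0$ and fix a maximizer $\beta^*$.

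**Definition 2.** A *$K$-class policy* gives each packet one of $K$ permanent labels at the source. At the start of every slot, every node must hold an initial segment of the packets of each class. We write $\lambda_K$ for the supremum of the rates supported by such policies.

As in [1], a node may receive consecutive packets over different links in one slot. The packets in the network are described by counters $R_v^k(t)$, one for each node and class. The case $K=1$ is in-order delivery.

### A. An upper bound on $\lambda_K$

For integers $a,b\ge1$, the wired network $\mathcal N(a,b)$ has relays $u_1,\dots,u_a$ and a ring $z\to v_1\to\dots\to v_b\to z$. Its links are:

| Links | Capacity |
|---|---|
| $r\to u_i$, for all $i$ | $b$ |
| $u_i\to v_j$, for all $i,j$ | $1$ |
| ring links | $ab$ |
| $z\to u_i$, for all $i$ | $ab$ |

Here $s=a+b+1$ and $m=ab+s$. Every directed cycle uses the link $v_b\to z$.

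**Theorem 1.** *The network $\mathcal N(a,b)$ has $\lambda^*=ab$, and for every $K\ge1$,*
$$\frac{\lambda_K^2}{K}+\lambda_K\le2\lambda^* . \tag{2}$$
*In particular, for each $s\ge3$ there is a wired network with one component, of size $s$, on which $\lambda_K\le(5\sqrt K/s)\lambda^*$ for all $K$. On this network, $\lambda_K\ge\alpha\lambda^*$ with $0<\alpha\le1$ requires*
$$K\ge\frac{\alpha^2}{2-\alpha}\Big\lfloor\frac{(s-1)^2}{4}\Big\rfloor . \tag{3}$$

*Proof.* See Appendix A. ∎

Every arborescence of $\mathcal N(a,b)$ uses a unit link, so $K$ fixed trees carry at most the fraction $K/(ab)$ of capacity. To match Theorem 1, a class must be able to feed a node over many links at once.

## IV. Broadcast Algorithm for Arbitrary Topology

### A. The deficit policy

Give each class $k$ a linear order $\prec_k$ of $V$ that starts with $r$, such that every other node has an earlier in-neighbour. The forward links of $\prec_k$ form the DAG of class $k$. For $v\ne r$, define the *deficit*
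$$X_v^k=\min\{R_u^k:(u,v)\in E,\ u\prec_k v\}-R_v^k .$$
Let $p_k(v)$ be a node attaining this minimum, and put $D_u^k=\sum_{v:\,p_k(v)=u}X_v^k$.

Algorithm 1 is the multiclass policy of [1, Section VI], except that we keep links of weight zero idle. Our contribution lies in the choice of orders.

**Algorithm 1 (deficit policy).** In each slot:

1. Give link $(u,v)$ the weight $W_{uv}=\max\big(\{0\}\cup\{X_v^k-D_v^k:u\prec_k v\}\big)$.
2. Activate a vector $\sigma\in\mathcal S$ that maximizes $\sum_e c_e\sigma_eW_e$.
3. Offer each active link of positive weight to a class attaining that weight. Let $\mu_v^k$ be the total capacity into $v$ offered to class $k$.
4. Over these links, node $v$ pulls the next $\min\{\mu_v^k,X_v^k\}$ packets of class $k$.
5. Assign all new arrivals to a class that minimizes $D_r^k$.

The packets pulled in Step 4 are held by every in-neighbour that precedes $v$ in $\prec_k$. Hence this is a $K$-class policy, and all deficits remain nonnegative. Apart from Step 2, the decisions take $O(K|E|)$ operations per slot.

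**Definition 3.** Let $x\in\mathbb R_+^E$. A *$K$-plan* of value $\rho$ for $x$ consists of $K$ orders $\prec_k$ starting with $r$, rates $\rho_k\ge0$ with sum $\rho$, and vectors $f^k\in\mathbb R_+^E$ such that:

- $f^k$ is supported on the forward links of $\prec_k$;
- $f^k(V,v)=\rho_k$ for all $v\ne r$;
- $\sum_k f^k\le x$.

The plan is *balanced* if all $\rho_k$ are equal.

**Lemma 1.** *Suppose that $c\beta$ has a $K$-plan of value $\rho$ for some $\beta\in\operatorname{conv}\mathcal S$. Then Algorithm 1, run on the orders of positive rate, supports every $\lambda<\rho$. The time average of $\mathbb E[R_r(t)-R_v(t)]$ is bounded for every $v$.*

This is essentially [1, Theorem 6], whose proof is only sketched there. Appendix B gives a complete proof.

### B. The throughput guarantee

**Theorem 2 (main theorem).** *Consider any network of Section II and any $K\ge1$. Put $\gamma_K=1$ if $K>M$, and otherwise*
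$$\gamma_K=\max\Big\{\frac1s,\ \frac K{K+m},\ \frac1{13}\min\Big(1,\frac{\sqrt K}{s}\Big)\Big\}.$$
*There are at most $K$ orders, depending only on the network and $K$, with which Algorithm 1 supports every $\lambda<\gamma_K\lambda^*$ with bounded time-average expected backlog.*

*Proof.* See Appendix D, which uses the construction of Section V. ∎

On a DAG with $K=1$, the construction returns a topological order, and we recover [1, Theorem 2]. Theorems 1 and 2 together give the square-root law.

**Corollary 1.** *For $s\ge3$ and $K\ge1$, let $\Gamma(s,K)$ be the infimum of $\lambda_K/\lambda^*$ over all networks whose largest component has $s$ nodes, with arbitrary capacities and activation sets. Then*
$$\frac1{13}\min\Big\{1,\frac{\sqrt K}{s}\Big\}\ \le\ \Gamma(s,K)\ \le\ \min\Big\{1,\frac{5\sqrt K}{s}\Big\}.$$

### C. A single class

For $K=1$ on a wired network, the deficit policy with a suitable order is optimal among all in-order policies.

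**Lemma 2.** *On every wired network,*
$$\lambda_1=\min_{\emptyset\ne Y\subseteq V\setminus\{r\}}\ \max_{v\in Y}\ c(V\setminus Y,v),$$
*and Algorithm 1 with a suitable order supports every smaller rate.*

*Proof.* Call the right side $\rho$. A packet with index above $\max_{v\in Y}R_v(t)$ can reach a node of $Y$ in slot $t$ only from outside $Y$. This maximum therefore grows by at most $\max_{v\in Y}c(V\setminus Y,v)$ per slot, so $\lambda_1\le\rho$.

Conversely, start from $U=\{r\}$ and repeatedly append a node $v\notin U$ with $c(U,v)\ge\rho$. Such a node exists by the definition of $\rho$; this is the greedy argument used for degeneracy orderings [8]. We obtain a 1-plan of value $\rho$ for $c$, and Lemma 1 applies. ∎

For the cyclic example of [1, Lemma 1], where $\lambda^*=2$, this replaces the bound $\lambda_1\le5/3$ by the exact value $1$. A directed ring of $s$ nodes with link capacity $s$, fed by a unit link from $r$ to each node, has $\lambda^*=s$ and $\lambda_1=1$. With Theorem 2, this shows that $\Gamma(s,1)=1/s$.

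## V. Algorithm for Computing the Orders

We use the capacitated form of Edmonds' theorem.

**Packing theorem** ([6]; see also [7]). *If every cut of $x\in\mathbb R_+^E$ has value at least $\Lambda>0$, then there are arborescences $T_i$ and weights $w_i\ge0$ with $\sum_iw_i=\Lambda$ and $\sum_{i:\,e\in T_i}w_i\le x_e$ for all $e$.*

Averaging over this packing shows that, for any link prices $y\ge0$,
$$\min_T\sum_{e\in T}y_e\le\frac1\Lambda\sum_e x_ey_e . \tag{4}$$

### A. Local networks

Let $x=c\beta^*$. The *local network* of a component $C$ has node set $C+r$. It keeps the links inside $C$ with their rates $x_e$. For each $v\in C$ it also has a link $(r,v)$ of rate $x(V\setminus C,v)$, possibly zero, which represents all links entering $v$ from outside $C$. Every cut of a local network has value at least $\lambda^*$.

In the rest of this section we work in one local network. We multiply its rates by $\Lambda/\lambda^*$, where
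$$\Lambda=4s(\sqrt K+1),$$
and continue to call them $x$. We will build $K$ classes of unit rate, one after another.

### B. Water levels

Each link has a *load* $q_e\in[0,1]$, which records its use by earlier classes. Suppose that $v$ must draw one unit from a node set $U\ni r$. It does so by raising the loads of its links from $U$ to a common level. Accordingly, define
$$F_{v,U}(t)=\sum_{u\in U}x_{uv}(t-q_{uv})_+,\qquad \ell_v(U)=\max\{t\in[0,1]:F_{v,U}(t)\le1\}.$$
The level $\ell_v(U)$ does not increase as $U$ grows. If $\ell_v(U)<1$, then $F_{v,U}(\ell_v(U))=1$ by continuity, so $v$ obtains its full unit.

We measure progress by
$$\Phi(U)=\sum_{v\ne r}\int_0^1\big(1-F_{v,U}(t)\big)_+\,dt .$$
This function takes values in $[0,s]$ and does not increase as $U$ grows. Call a node $u\notin U$ *rich* for $U$ if
$$\Phi(U)-\Phi(U+u)\ge\sqrt K/2 .$$

The construction rests on a dichotomy. A rich node makes substantial progress, which can happen at most $2s/\sqrt K$ times per class. The links leaving the other nodes have low levels on average. They therefore lead cheaply either to a rich node or to all remaining nodes.

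### C. The construction

**Algorithm 2.** Start with $q=0$. For $k=1,\dots,K$:

1. Start $\prec_k$ with $r$. Until all nodes are ordered, run the following *phase*, where $U$ is the set ordered before the phase.
   - Price each link $(u,v)$ at $y_{uv}=0$ if $u$ is rich for $U$, and at $y_{uv}=\ell_v(U+u)^2$ otherwise.
   - Find an arborescence $T$ of minimum price.
   - Append the nodes outside $U$ to $\prec_k$, with parents in $T$ before their children. Stop just after the first rich node, or when no node remains.
2. For $v\ne r$, let $h_v=\ell_v(\{u:u\prec_k v\})$. Set $q'_{uv}=\max\{q_{uv},h_v\}$ on the forward links and $q'_e=q_e$ on the others. Put $f_e^k=x_e(q'_e-q_e)$.
3. If $k<K$, find the least $d_k\ge0$ with $\sum_e x_e(q'_e-d_k)_+^2\le\Lambda/4$, and set $q_e\leftarrow(q'_e-d_k)_+$.

**Lemma 3.** *The orders produced by Algorithm 2 carry a balanced $K$-plan for the unscaled local network, of value*
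$$\frac{\sqrt K}{12.5\,s+4\sqrt K}\,\lambda^* .$$

*Proof.* See Appendix C. ∎

Every phase appends a node. Given $\beta^*$, all components together therefore need at most $Kn$ minimum-price arborescence computations. These trees serve only to choose the orders, and Algorithm 1 does not use them.

Pricing links by their loads is standard in fractional packing [9], and polynomial potentials are standard in load balancing [10]. The new step is the dichotomy, which limits the cost of a class that combines many links.

## VI. The Number of Classes Needed for Full Capacity

With fixed orders, Theorem 2 reaches full capacity using $M+1$ classes, a number that grows with the number of components. This dependence disappears if the classes take turns on the routes inside each component.

**Theorem 3.** *In every network of Section II, $\lambda_K=\lambda^*$ for all $K\ge m+1$. Each $\lambda<\lambda^*$ is supported by a periodic $K$-class policy whose period may depend on $\lambda$.*

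*Proof.* See Appendix E. ∎

The network used for (3) has $m=(a+1)(b+1)\ge s^2/4$. It needs at least $ab=m-s\ge m-2\sqrt m$ classes for full capacity. Thus the leading constant in Theorem 3 cannot be reduced. In terms of $s$ we obtain the following.

**Corollary 2.** *For $s\ge3$, the least $K$ with $\Gamma(s,K)=1$ lies between $\lfloor(s-1)^2/4\rfloor$ and $s^2-s+1$.*

## VII. Conclusion

The optimality of in-order broadcast on DAGs is the first case of a general trade-off. With $K$ in-order classes and components of at most $s$ nodes, the fraction of capacity that can be guaranteed is $\Theta(\min\{1,\sqrt K/s\})$, and the deficit policy attains it with precomputed orders. This is a worst-case statement, and particular topologies or interference models may allow more. We have not determined the sharp constant in the law, or how to learn the orders when the network is unknown.

## Appendix

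### A. Proof of Theorem 1

The links leaving $r$ have total capacity $ab$, so $\lambda^*\le ab$. For each pair $(i,j)$, take the arborescence that follows $r\to u_i\to v_j$, continues around the ring, and reaches the other relays from $z$. These $ab$ arborescences, each of weight one, respect all capacities. Hence every cut has value at least $ab$, and $\lambda^*=ab$.

Fix any sample path of a $K$-class policy. Let $L_k(t)$ be the largest class-$k$ counter on the ring, and put $h_k(t)=L_k(t+1)-L_k(t)$.

Suppose that $h=h_k(t)>0$, and write $L=L_k(t)$. In slot $t$, some ring node receives all of the class-$k$ packets $L+1,\dots,L+h$. None of them was on the ring before this slot. They therefore arrive over unit links from $h$ distinct relays.

By in-order delivery, the relay that sends packet $L+i$ already holds $L+1,\dots,L+i$. It received all of these from $r$, since $z$ has not yet held them. The packets $L+1,\dots,L+h$ thus account for at least $h(h+1)/2$ transmissions out of $r$ before slot $t$.

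Different pairs $(k,t)$ concern disjoint sets of packets. Therefore
$$\sum_{k=1}^K\sum_{t<T}\big(h_k(t)^2+h_k(t)\big)\le2abT .$$
Let $H=\sum_k\sum_{t<T}h_k(t)$. The Cauchy–Schwarz inequality gives $H^2/(KT)+H\le2abT$. Also $H=\sum_kL_k(T)\ge R_z(T)$. Dividing by $T$ and letting $T\to\infty$ proves (2).

For $s\ge3$, take $a=\lfloor(s-1)/2\rfloor$ and $b=\lceil(s-1)/2\rceil$. Then $ab=\lfloor(s-1)^2/4\rfloor\ge s^2/9$, and (2) yields
$$\lambda_K/\lambda^*\le\sqrt{2K/(ab)}\le5\sqrt K/s .$$
Substituting $\lambda_K\ge\alpha ab$ in (2) gives (3). ∎

### B. Proof of Lemma 1

We follow the drift argument of [1]. Discard the classes with $\rho_k=0$. Let $\mu_r^k$ be the number of arrivals assigned to class $k$ in the current slot, and let $\bar c=\sum_ec_e$.

**The drift.** Comparing $v$ with its current minimizer $p_k(v)$ gives
$$X_v^k(t+1)\le\big(X_v^k(t)-\mu_v^k\big)_++\mu_{p_k(v)}^k .$$
Put $\mathcal L=\sum_k\sum_{v\ne r}(X_v^k)^2$, and let $\mathbb E_t$ denote expectation given the history before slot $t$. Squaring and summing gives
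$$\mathbb E_t[\mathcal L(t+1)-\mathcal L(t)]\le B+2\,\mathbb E_t\,g(\mu), \tag{5}$$
where $B=n(\bar c^{\,2}+\mathbb EA^2)$ and
$$g(\mu)=\sum_k\sum_{v\ne r}X_v^k\big(\mu_{p_k(v)}^k-\mu_v^k\big)=\sum_kD_r^k\mu_r^k-\sum_k\sum_{v\ne r}(X_v^k-D_v^k)\mu_v^k .$$

**Comparison with the plan.** Let $\varepsilon=\rho-\lambda$. Let $i_k(v)\in\{0,\dots,n-1\}$ be the position of $v$ in $\prec_k$, and define
$$\theta_v^k=\frac{\lambda+\varepsilon\, i_k(v)/n}{\rho}\in[0,1],\qquad \nu_v^k=\rho_k\theta_v^k .$$
Since $\sum_k\nu_r^k=\lambda$, Step 5 gives
$$\mathbb E_t\sum_kD_r^k\mu_r^k=\lambda\min_kD_r^k\le\sum_kD_r^k\nu_r^k .$$
Steps 1–3 and the nonnegativity of $W$ give
$$\begin{aligned}
\sum_k\sum_{v\ne r}(X_v^k-D_v^k)\mu_v^k&=\sum_ec_e\sigma_eW_e\ \ge\ \sum_ec_e\beta_eW_e\\
&\ge\sum_k\sum_{(u,v)\in E}\theta_v^kf_{uv}^kW_{uv}\ \ge\ \sum_k\sum_{v\ne r}(X_v^k-D_v^k)\nu_v^k .
\end{aligned}$$
Hence $\mathbb E_t\,g(\mu)\le g(\nu)$.

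Put $Z=\sum_k\sum_{v\ne r}X_v^k$ and $\eta=\varepsilon\min_k\rho_k/(n\rho)>0$. Because $p_k(v)\prec_k v$, we have $g(\nu)\le-\eta Z$. Summing (5) now yields
$$\sum_{t<T}\mathbb EZ(t)\le\frac{BT}{2\eta}. \tag{6}$$
Iterating $p_k$ from any node leads to $r$ without repetition, and the deficits telescope along this path. Thus $0\le R_r(t)-R_v(t)\le Z(t)$, which proves the backlog claim.

**Almost sure convergence.** The quantity $Z$ falls by at most $\bar c$ per slot. Fix $\delta\in(0,1]$. If $Z(t)\ge\delta t$ for some $t\in[2^j,2^{j+1})$, then $Z(t+i)\ge\delta2^{j-1}$ for $0\le i\le\delta2^{j-1}/\bar c$. In that event,
$$\sum_{\tau<2^{j+2}}Z(\tau)\ge\delta^24^{j-1}/\bar c .$$
By (6) and Markov's inequality, this has probability $O(2^{-j})$. The Borel–Cantelli lemma gives $Z(t)/t\to0$ almost surely. Since $R_r(t)/t\to\lambda$ almost surely, the policy supports $\lambda$. ∎

### C. Proof of Lemma 3

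Write $\kappa=\sqrt K$. While an order is being built, the loads are fixed. By the initialization and Step 3, they satisfy
$$0\le q_e\le1,\qquad\sum_ex_eq_e^2\le\Lambda/4 . \tag{7}$$
We bound in turn the cost of a phase, the cost of a class, and the total use of each link.

**1) In every phase, $T$ has price less than one.** Fix the set $U$ of the phase, and abbreviate $\ell_{uv}=\ell_v(U+u)$.

First consider tails $u\in U$, for which $\ell_{uv}=\ell_v(U)\le1$. For each $v\ne r$,
$$\sum_{u\in U}x_{uv}(\ell_{uv}-q_{uv})_+^2\le F_{v,U}(\ell_v(U))\le1 . \tag{8}$$

Next let $u\notin U$. For $0\le t\le\ell_{uv}$ we have $F_{v,U}(t)\le F_{v,U+u}(t)\le1$, and so
$$\big(1-F_{v,U}(t)\big)_+-\big(1-F_{v,U+u}(t)\big)_+=x_{uv}(t-q_{uv})_+ .$$
For larger $t$ the left side is nonnegative. Integrating and summing over $v$ gives
$$\sum_vx_{uv}(\ell_{uv}-q_{uv})_+^2\le2\big(\Phi(U)-\Phi(U+u)\big). \tag{9}$$
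If $u$ is not rich, the right side is less than $\kappa$.

There are at most $s$ heads $v$ and at most $s$ tails outside $U$. Summing (8) and (9) over all links whose tail is not rich, we obtain
$$\sum_{(u,v):\ u\text{ not rich}}x_{uv}(\ell_{uv}-q_{uv})_+^2<s+s\kappa=\Lambda/4 .$$
On these links $y_{uv}=\ell_{uv}^2\le2q_{uv}^2+2(\ell_{uv}-q_{uv})_+^2$, and all other prices are zero. With (7), this gives $\sum_ex_ey_e<\Lambda$. By (4), the price of $T$ is less than one.

**2) The cost of a class.** Let $v$ be appended in a phase, and let $u$ be its parent in $T$. Either $u\in U$, or $u$ was appended earlier in the same phase. In both cases $u$ is not rich, and all of $U+u$ precedes $v$. Hence
$$h_v^2\le\ell_v(U+u)^2=y_{uv}.$$
The sum of $h_v^2$ over the nodes appended in one phase is therefore less than one. In particular every $h_v<1$, so
$$\sum_uf_{uv}^k=\sum_{u\prec_kv}x_{uv}(h_v-q_{uv})_+=1 . \tag{10}$$

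Every phase except possibly the last ends with a rich node $u$. The new ordered set contains $U+u$, so $\Phi$ falls by at least $\kappa/2$. Since $0\le\Phi\le s$, there are at most $2s/\kappa+1$ phases. Consequently
$$\sum_{v\ne r}h_v^2\le\frac{2s}{\kappa}+1 . \tag{11}$$

**3) The total use of a link.** Let $\Psi(q)=\sum_ex_eq_e^3$. When Step 2 raises a load from $q_{uv}$ to $h_v$, its cube grows by at most $3h_v^2(h_v-q_{uv})$. By (10) and (11),
$$\Psi(q')-\Psi(q)\le3\sum_{v\ne r}h_v^2\le3\Big(\frac{2s}{\kappa}+1\Big).$$
By the minimality of $d_k$, Step 3 reduces $\Psi$ by
$$3\int_0^{d_k}\sum_ex_e(q'_e-t)_+^2\,dt\ \ge\ \frac{3\Lambda d_k}{4}.$$
The potential starts at zero and stays nonnegative. Hence $d=\sum_{k<K}d_k$ satisfies
$$\Lambda d\le4(K-1)\Big(\frac{2s}{\kappa}+1\Big). \tag{12}$$
A load starts at zero, never exceeds one, and is lowered by at most $d$ in total. Its increments therefore sum to at most $1+d$, which means that $\sum_kf^k\le(1+d)x$.

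**4) The value of the plan.** The vectors $f^k/(1+d)$ form a balanced plan of value $K/(1+d)$. After undoing the scaling, the value is $K\lambda^*/(\Lambda(1+d))$. By (12),
$$\begin{aligned}
\Lambda(1+d)&\le4s(\kappa+1)+\frac{8s(\kappa^2-1)}{\kappa}+4K\\
&=12s\kappa+s\Big(4-\frac8\kappa\Big)+4K\ \le\ 12.5\,s\kappa+4K .
\end{aligned}$$
The last step uses $4-8/\kappa\le\kappa/2$, which is equivalent to $(\kappa-4)^2\ge0$. The value is thus at least $\kappa\lambda^*/(12.5s+4\kappa)$. Scaling the plan down, if necessary, gives exactly this value. ∎

### D. Proof of Theorem 2

By Lemma 1, it suffices to find a plan for $x=c\beta^*$ with at most $K$ classes and value at least $\gamma_K\lambda^*$.

**Joining local plans.** Suppose that all local networks have plans with the same rates $(\rho_k)$. To form the global order of class $k$, list $r$ and then the components in topological order, each in its local $k$-th order. Divide the flow on a local link $(r,v)$ among the links it represents, in proportion to their rates $x_e$. The tails of these links precede the component of $v$. The result is a global plan with the same rates.

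**Local tree packings.** Apply the packing theorem to the local network of $C$, with total weight $\lambda^*$. In an arborescence every $v\in C$ has in-degree one, so the coordinate of $(r,v)$ is an affine function of the coordinates inside $C$. The incidence vectors thus lie in an affine space of dimension at most $m_C$. By Carathéodory's theorem, we may assume that the packing has at most $m_C+1$ trees. Each weighted tree is a class of a local plan, with any order that puts parents before children.

We now establish each bound in turn.

**1) Full capacity for $K>M$.** For each component, lay its tree weights end to end on $[0,\lambda^*]$. There are at most $\sum_Cm_C=M$ interior breakpoints in all, and they cut the interval into at most $M+1$ pieces. Create one class for each piece, with rate equal to its length. In every component, this class uses the tree whose interval contains the piece. Joining gives a plan of value $\lambda^*$.

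**2) The fraction $1/s$.** In a local network, let $U\ni r$ be the set ordered so far. At most $s$ nodes remain, and the cut into them has value at least $\lambda^*$. So some remaining node $v$ has $x(U,v)\ge\lambda^*/s$. Append it and repeat. This gives local 1-plans of value $\lambda^*/s$, which we join.

**3) The fraction $K/(K+m)$.** Let $\delta=\lambda^*/(K+m)$. The at most $m+1$ tree weights of a component satisfy
$$\sum_i\lfloor w_i/\delta\rfloor>(K+m)-(m+1)=K-1 .$$
Each local packing therefore contains $K$ classes of rate $\delta$. Joining gives a plan of value $K\delta$.

**4) The square-root bound.** Put $t=\sqrt K/s$. If $t\le1/8$, join the balanced plans of Lemma 3. They achieve the fraction
$$\frac{t}{12.5+4t}\ge\frac t{13}.$$
If $t>1/8$, use the third bound. Since $m\le s^2$, it is at least $t^2/(1+t^2)$. This is at least $8t/65>t/13$ for $1/8<t\le1$, and at least $1/2$ for $t\ge1$.

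Taking the best of these plans proves the theorem. ∎

### E. Proof of Theorem 3

By Appendix D, each local network has a packing of at most $m+1\le K$ trees with total weight $\lambda^*$. Add trees of weight zero so that there are exactly $K$, indexed modulo $K$. Let $J$ be a large integer.

**Rounds.** By Carathéodory's theorem, $\beta^*$ is a convex combination of at most $|E|+1$ activations. Use an activation with coefficient $p$ for $\lceil Jp\rceil$ slots. This gives a *round* of $J'$ slots, with $J\le J'\le J+|E|+1$, in which link $e$ can carry at least $Jx_e$ packets, where $x=c\beta^*$.

Put $N=\lfloor J\lambda^*\rfloor-K>0$. In each component choose integers $0\le b_i\le Jw_i$ with $\sum_ib_i=N$. This is possible because $\sum_i\lfloor Jw_i\rfloor\ge J\lambda^*-K$. In one round, every tree $i$ can move $b_i$ packets across each of its links, simultaneously for all trees and components. A local link $(r,v)$ uses the combined capacity of the links it represents. For each class and receiver, we assign packets to their transmission opportunities in time order.

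**Stages and frames.** A *stage* consists of $J+s$ rounds. Suppose that the in-neighbours outside $C$ already hold the relevant packets. In one stage, tree $i$ can deliver the next $Jb_i$ packets of one class, in order, to all of $C$. Indeed, split them into $J$ groups of size $b_i$, and send group $j$ to the nodes of depth $h\le s$ in round $j+h-1$.

A *frame* consists of $K$ stages. In stage $j$, class $k$ uses tree $k+j\pmod K$. Every class uses every tree once. In each component, a frame therefore delivers $JN$ packets of each class, whatever the local weights are.

**The policy.** Label the arrivals cyclically with the $K$ classes. At the start of each frame, form a block from the oldest $KJN$ unassigned packets, or from all of them if there are fewer. A block has at most $JN$ packets of each class. Transmissions reserved for missing packets are skipped.

The $i$-th component in topological order handles a block $i-1$ frames after it is formed. By then all of its outside in-neighbours hold the block. Each node receives the blocks in order, and each class in order within a block. Hence this is a $K$-class policy.

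The source can assign packets to blocks at rate
$$\frac{KJN}{K(J+s)J'},$$
which tends to $\lambda^*$ as $J\to\infty$. Choose $J$ so that this rate exceeds $\lambda$. The unassigned packets then form a single queue with i.i.d. input per frame, whose mean is below the constant service per frame. By the strong law of large numbers, its length is $o(t)$ almost surely. Every block reaches all nodes within $n$ frames, so $R_v(t)/t\to\lambda$ almost surely for every $v$. ∎
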